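# Optimal Label-Free Certified Robustness via Tangent Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to build, from any unlabeled distribution on $\mathbb R^d$, a single smoothing scheme under which every robust classifier has a certifiably robust counterpart. Where the classifier is robust at $\ell_2$ radius $r$, the counterpart agrees with it, except on a small fraction of inputs, and is certified at radius $\Omega(r/(d\log d)^{1/4})$. The number of Monte Carlo samples does not depend on $d$. With an accurate base classifier and such a sample size, Gaussian noise and every other additive noise can guarantee only $O(r/\sqrt d)$. We prove that the fourth root is tight in this setting, logarithm included, among all schemes that do not see the labels. For mixtures of $M$ log-concave distributions, the loss is $O((1+\log M)^{1/4})$ in every dimension. The scheme adds Gaussian noise to the input and then reports noisy values of some tangent planes at the noisy point. The construction is information-theoretic, and we do not claim that it is efficient.

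## 1. Introduction

Accurate classifiers can often be fooled by small perturbations of their inputs (Szegedy et al., 2014). Randomized smoothing defends against this by running a base classifier on noisy copies of the input and taking a vote. Cohen et al. (2019) proved the tight guarantee for Gaussian noise of level $\sigma$: a vote share $p>1/2$ certifies the $\ell_2$ radius $\sigma\Phi^{-1}(p)$. They closed by presenting smoothing as a reduction from robust classification to supervised learning, and by suggesting a search for other noise distributions.

A reduction has two directions. Their theorem gives one: a solution of the noisy learning problem yields a robust classifier. We study the other. *If a robust classifier exists, does the noisy learning problem have a solution?*

For Gaussian noise, it does only at a high price. The noise has length about $\sigma\sqrt d$, so a classifier with robust radius $r$ is sure to survive it only when $\sigma\lesssim r/\sqrt d$. The certified radius is of order $\sigma$, and a factor $\sqrt d$ is lost.

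We ask how much the best possible noise must lose. Noise that depends on the labels makes the question empty. With two classes, one could report the noisy signed distance to the boundary of a robust classifier, which presupposes that classifier. We therefore let the noise depend on the distribution of inputs only. One noise process must serve every labeling.

In this paper we determine the optimal loss up to a constant factor (Table 1). It is attained by a scheme that we call *tangent smoothing*, whose certificate can be made arbitrarily close to the Gaussian one.

**Table 1.** Worst-case ratio of true robust radius to certified radius, at constant accuracy and confidence. Section 3 gives the definition.

| Noise | Input distribution | Loss |
|---|---|---|
| Any scheme fixed in advance | arbitrary | $\Theta(\sqrt d)$ |
| Additive noise fitted to the inputs | arbitrary | $\Theta(\sqrt d)$ |
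| **Any scheme fitted to the inputs** | **arbitrary** | $\boldsymbol{\Theta((d\log d)^{1/4})}$ |
| Any scheme fitted to the inputs | $M\ge2$ log-concave components, any $d$ | $\Theta((\log M)^{1/4})$ |

The main limitation is computational. Fitting the scheme requires knowledge of the input distribution and a search over pairs of sets, and we report no experiments. The certificate itself does not depend on a successful fit. It holds at every input and for every base classifier.

Once the scheme is fitted, ordinary supervised learning under the noise yields certified error within a constant factor of the best robust error, plus a small additive term. The radius is reduced by the factor in Table 1.

## 2. Related Work

**Randomized smoothing.** Lecuyer et al. (2019) and Li et al. (2019) gave the first certificates, and Cohen et al. (2019) gave the tight one. Our certificate follows the differential proof of Salman et al. (2019). Salman et al. (2020) place a denoiser before a pretrained classifier, an idea we use in Section 3.4.

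**Limits of smoothing.** Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020) bound from below the amount of noise that a certificate needs. Our result is consistent with these bounds: it recovers robust decisions on typical inputs without having to recover the input. Saremi & Srivastava (2020) point out the mismatch between the scales $\sigma\sqrt d$ and $\sigma$. The same factor governs random partitions of Euclidean space (Charikar et al., 1998), and Theorem 4 is a version of this familiar barrier. Gao et al. (2020) show that smoothing can make hypotheses unrealizable. Li et al. (2022) certify radii of order $\sigma\sqrt d$ when the base classifier is correct almost everywhere on a large ball, a premise that finite sampling does not establish. We know of no earlier label-free scheme with loss $o(\sqrt d)$ on all distributions.

**Adapting the noise.** Noise has been fitted to the dataset (Hong et al., 2022) and to the input (Súkeník et al., 2022). The closest construction is that of Lyu et al. (2024), in which a second Gaussian measurement depends on the first. Their analysis bounds the sensitivity of the second step for every outcome of the first, and their gains concern $\ell_\infty$. Our second step has small sensitivity only on average over the first. Robust features built without labels were studied by Garg et al. (2018).

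**Related work involving our tools.** We use the extension theorem of Wells (1973). Our measurements are selected by an entropy argument of the kind used in regularity lemmas (Tao, 2006) and private query release (Hardt & Rothblum, 2010). Our lower bound uses random linear tests, as in reconstruction attacks (Dinur & Nissim, 2003). A fourth root also appears in lower bounds for Lipschitz extension (Johnson & Lindenstrauss, 1984).

## 3. Tangent smoothing

A *classifier* is a Borel map from $\mathbb R^d$ to a finite set of classes. It is *$r$-robust at $x$* if it is constant on the open ball $B(x,r)$. Norms are Euclidean unless marked, logarithms are natural, and $\phi,\Phi$ are the standard Gaussian density and CDF.

A *smoothing scheme* is a Markov kernel $K$ that turns $x\in\mathbb R^d$ into a random observation $\tilde x\sim K_x$ in some measurable space. A *base classifier* $f$ maps observations to classes, possibly at random. The smoothed classifier is
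$$g(x)=\arg\max_c\ \mathbb P(f(\tilde x)=c).$$

We ask two things of a scheme.

- $K$ **certifies radius $\rho$ at $x$ with confidence $1-\beta$** if every event $E$ with $K_x(E)\ge1-\beta$ has $K_{x'}(E)\ge1/2$ whenever $\|x'-x\|<\rho$. Any certificate based only on a vote share of at least $1-\beta$ needs this property.
- $K$ is **$(r,\epsilon)$-complete** for a distribution $\mu$ if, for every classifier $h$, some base classifier $f$ satisfies
$$\mathbb P\big(h\text{ is }r\text{-robust at }X,\ f(\tilde X)\ne h(X)\big)\le\epsilon,\qquad X\sim\mu,\ \tilde X\sim K_X.$$

A scheme has *loss* $r/\rho$ if it is $(r,0.05)$-complete and certifies radius $\rho$ everywhere with confidence $3/4$. Table 1 takes the worst case over $\mu$ and $r$. Gaussian noise has loss $O(\sqrt d)$, as the choice $f=h$ shows.

Tangent smoothing is specified by a noise level $\sigma$ and *probes* $F_1,\dots,F_m:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients. Its observation is $\tilde x=(Y,W_1,\dots,W_m)$, where
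$$Y=x+\sigma Z,\qquad W_j=F_j(x)+\langle\nabla F_j(x),\,Y-x\rangle+\xi_j. \tag{1}$$
Here $Z\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_m)$ are independent. The *reading* $W_j$ takes the tangent plane of $F_j$ at the clean point and evaluates it at the noisy point. We call $\sigma^2L\sqrt m$ the *leakage*.

### 3.1 Robustness guarantee

**Theorem 1.** *Consider tangent smoothing with leakage at most $\lambda$ and any base classifier $f$. Suppose*
$$\mathbb P(f(\tilde x)=c_A)\ge\underline{p_A}\ge\overline{p_B}\ge\max_{c\ne c_A}\mathbb P(f(\tilde x)=c),$$
*with $\underline{p_A},\overline{p_B}\in(0,1)$. Put $a=\Phi^{-1}(\underline{p_A})$ and $b=\Phi^{-1}(\overline{p_B})$. Then $g=c_A$ on $B(x,R)$, where*
$$R=\frac\sigma2\cdot\frac{a-b}{1+4\lambda\,(1+\max(|a|,|b|))}. \tag{2}$$

Three features of this bound matter below.

- At $\lambda=0$ it is the radius of Cohen et al. (2019).
- It involves neither the dimension nor the data distribution.
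- It depends on the curvature of the probes and not on their slope.

### 3.2 Completeness guarantee

Our main result is that probes of small leakage suffice for all classifiers at once.

**Theorem 2.** *Let $\mu$ be any distribution on $\mathbb R^d$, let $\sigma>0$ and $\epsilon,\lambda\in(0,1]$, and put $H=\frac d2\log(70d)$. There are at most $12H/\epsilon$ probes, with leakage at most $\lambda$, for which tangent smoothing is $(r,\epsilon)$-complete for $\mu$ with*
$$r=13\,\sigma\,\lambda^{-1/2}\,(H/\epsilon)^{1/4}. \tag{3}$$
*If $\mu$ is a mixture of $M$ distributions, each log-concave or supported on a set of diameter at most $\sigma$, the same holds with $H=1+\log M$.*

The number of classes does not enter the bound, and the classes need have no relation to the mixture components.

No scheme does better. In the next two theorems, $c_0,C_0>0$ are universal constants, $d$ is sufficiently large, and $e^{-c_0d}\le\beta\le1/2$. Certification is with confidence $1-\beta$, and
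$$\rho=C_0\sqrt{\log(1/\beta)}.$$
Other radii follow by rescaling.

**Theorem 3.** *There is a distribution $\mu$ on $\mathbb R^d$ such that no scheme that certifies radius $\rho$ on at least half of the mass of $\mu$ is $(c_0(d\log d)^{1/4},\,0.05)$-complete for $\mu$.*

This $\mu$ is a mixture of $M=e^{\Theta(d\log d)}$ point masses, so the dependence on $M$ in Theorem 2 is tight as well. Beating $\sqrt d$ requires both fitting the data and leaving additive noise behind:

**Theorem 4.** *Every scheme that certifies radius $\rho$ everywhere fails to be $(\sqrt d/4,\,0.05)$-complete for some $\mu$. One $\mu$ serves for all such schemes of the form $\tilde x=x+N$, where the law of $N$ does not depend on $x$.*

With $n$ samples and failure probability at most $1/2$, the Clopper–Pearson bound never exceeds $1-1/(2n)$. A polynomial number of samples can therefore improve either rate by at most $O(\sqrt{\log d})$. The lower bounds concern base classifiers that are accurate under noise. They do not address base classifiers that barely beat chance, or certificates that use more than the vote share.

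Full proofs appear in Appendices A and B. Here is the idea of Theorem 2 for two classes and a distribution on $M$ points.

*Proof sketch.* Begin with Gaussian noise and no probes. Suppose that the current observation often confuses the two robust regions of some classifier. These regions are $2r$ apart, so some probe with curvature $O(1/r^2)$ is flat at height $+1$ on one and at height $-1$ on the other. Its reading reveals $\Omega(\epsilon)$ nats about the input. Only $\log M$ nats are available, so no confused pair remains after $m=O(\log M/\epsilon)$ steps.

Now move the input by a vector $\delta$ of length $\sigma$. A plain reading $F_j(x)+\xi_j$ could move by about $\sigma/r$. Hiding $m$ such moves needs $r\gtrsim\sigma\sqrt m$, which gains nothing when $m\approx d$. In (1), however, the slope cancels:
$$\nabla_x\big[F_j(x)+\langle\nabla F_j(x),y-x\rangle\big]=\nabla^2F_j(x)\,(y-x).$$
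The reading moves by about $\sigma\langle\nabla^2F_j(x)\delta,Z\rangle$. Since $\delta$ is chosen before $Z$ is drawn, this is of order $\sigma^2/r^2$. Hiding $m$ of these moves needs only $r\gtrsim\sigma m^{1/4}$. ∎

**Other norms.** For quantized images, fitting the noise takes the square root of the loss in every $\ell_p$ norm with $1\le p\le2$.

**Proposition 1.** *Measure both radii in $\ell_p$, where $1\le p\le2$. Over distributions supported on at most $256^d$ points of $\mathbb R^d$, the optimal loss is $\Theta(d^{1/(2p)})$. Schemes fixed in advance have loss $\Omega(d^{1/p})$.*

### 3.3 Algorithms

For sets $A,B\subseteq\mathbb R^d$, define their *confusion* under the current scheme by
$$\operatorname{conf}(A,B)=\mathbb E\min\big\{\mathbb P(X\in A\mid\tilde X),\ \mathbb P(X\in B\mid\tilde X)\big\}.$$
The following procedure chooses the probes. The function $F_A$ is given by Lemma 5.

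```
# fit the scheme to the unlabeled distribution μ
function ChooseProbes(μ, σ, r, ε)
    probes ← empty list
    while some closed sets A, B at distance ≥ 2r have conf(A, B) > ε/4
        append F_A to probes
    return probes
```

Prediction and certification use the procedures PREDICT and CERTIFY of Cohen et al. (2019), with samples drawn from (1) and the radius computed from (2). Their statistical guarantees use only the independence of the votes, so they carry over.

### 3.4 Training the base classifier

Let $(X,c)$ be a labeled example with $X\sim\mu$. The *robust error* of $h$ is the probability that $h$ is not identically $c$ on $B(X,r)$. Let $\mathrm{OPT}$ be its infimum over all classifiers.

Use the scheme of Theorem 2 with $\lambda=1/20$. Say that $f$ *succeeds* on $(x,c)$ if $\mathbb P(f(\tilde x)=c)\ge3/4$, and *fails* otherwise. When $f$ succeeds, (2) shows that $g=c$ on $B(x,\sigma/2)$. Moreover, $O(\log(1/\alpha))$ samples then certify a radius $\Omega(\sigma)$ with probability $1-\alpha$.

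**Proposition 2.**

1. *For every classifier $h$, some base classifier fails with probability at most the robust error of $h$ plus $4\epsilon$.*
2. *Every base classifier whose error under noise is within $\eta$ of the minimum fails with probability at most $4(\mathrm{OPT}+\epsilon+\eta)$.*
3. *Let $h_0$ be any classifier with standard error $\eta$. Draw $X'$ from the conditional law of $X$ given the observation, and output $h_0(X')$. This base classifier fails with probability at most $4\eta+8(\mathrm{OPT}+\epsilon)$.*

Part 2 is the missing direction of the reduction. Part 3 needs no retraining and assumes no robustness of $h_0$. Its preprocessing step depends only on $\mu$.

## 4. Conclusion

Theorems 2 and 3 give the cost of reducing robust classification to supervised learning through label-free noise: a factor $\Theta((d\log d)^{1/4})$ in the radius. The larger factor $\sqrt d$ comes from using noise that is additive or that ignores the data.

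Two questions remain. One is whether useful probes can be learned from samples, for instance as networks with bounded curvature. Theorem 1 would apply to them whatever their quality. The other is the optimal loss in $\ell_p$ for $p>2$.

## References

- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018. arXiv:1706.02235.
- Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.
- Bobkov, S. and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
- Borell, C. Convex set functions in $d$-space. *Period. Math. Hungar.*, 1975.
- Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
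- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Cover, T. and Thomas, J. *Elements of Information Theory*. Wiley, 2006.
- Dinur, I. and Nissim, K. Revealing information while preserving privacy. *PODS*, 2003.
- Gao, Y., Rosenberg, H., Fawaz, K., Jha, S., and Hsu, J. Analyzing accuracy loss in randomized smoothing defenses. arXiv:2003.01595, 2020.
- Garg, S., Sharan, V., Zhang, B., and Valiant, G. A spectral view of adversarially robust features. *NeurIPS*, 2018.
- Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Hong, H., Wang, B., and Hong, Y. UniCR: Universally approximated certified robustness via randomized smoothing. *ECCV*, 2022.
- Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- Komatu, Y. Elementary inequalities for Mills' ratio. *Rep. Statist. Appl. Res.*, 1955.
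- Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- Li, B., Chen, C., Wang, W., and Carin, L. Certified adversarial robustness with additive noise. *NeurIPS*, 2019.
- Li, L., Zhang, J., Xie, T., and Li, B. Double sampling randomized smoothing. *ICML*, 2022.
- Lyu, S., Shaikh, S., Shpilevskiy, F., Shelhamer, E., and Lécuyer, M. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Salman, H., Yang, G., Li, J., Zhang, P., Zhang, H., Razenshteyn, I., and Bubeck, S. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
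- Salman, H., Sun, M., Yang, G., Kapoor, A., and Kolter, J. Z. Denoised smoothing: A provable defense for pretrained classifiers. *NeurIPS*, 2020.
- Saremi, S. and Srivastava, R. Provable robust classification via learned smoothed densities. arXiv:2005.04504, 2020.
- Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- Súkeník, P., Kuvshinov, A., and Günnemann, S. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
- Szegedy, C. et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Tao, T. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.
- Varshamov, R. Estimate of the number of signals in error correcting codes. *Dokl. Akad. Nauk SSSR*, 1957.
- Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.
- Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

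## A. Proofs of Theorems 1 and 2

### A.1 The certificate

**Proof of Theorem 1.** Fix a unit vector $v$ and a class $c$. Write $x_t=x+tv$ and
$$\psi_j(t,y)=F_j(x_t)+\langle\nabla F_j(x_t),y-x_t\rangle.$$
The maps $t\mapsto\nabla F_j(x_t)$ are $L$-Lipschitz. Outside a null set of $t$, they have derivatives $\gamma_j(t)$ of norm at most $L$. At such $t$, for every $y$,
$$\partial_t\psi_j=\langle\nabla F_j(x_t),v\rangle+\langle \gamma_j,y-x_t\rangle-\langle\nabla F_j(x_t),v\rangle=\langle \gamma_j,y-x_t\rangle.$$

The observation at $x_t$ has density
$$k_t(y,w)=\mathrm{const}\cdot\exp\Big(-\frac{\|y-x_t\|^2}{2\sigma^2}-\frac{\|w-\psi(t,y)\|^2}{2}\Big),$$
which is positive and locally Lipschitz in $t$. In the variables $Z=(y-x_t)/\sigma$ and $\xi=w-\psi(t,y)$,
$$\sigma\,\partial_t\log k_t=\langle v,Z\rangle+\sigma^2\sum_j\xi_j\langle \gamma_j,Z\rangle=\langle v,Z\rangle+\lambda T.$$
Here $T=\xi^\top \Gamma Z$ for a matrix $\Gamma$ with Frobenius norm at most 1, because $\sigma^2L\sqrt m\le\lambda$. Under $k_t$, the vectors $Z$ and $\xi$ are independent standard Gaussians. In particular, $\int|\partial_tk_t|\le(1+\lambda)/\sigma$.

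Let $\chi(y,w)=\mathbb P(f(y,w)=c)$ and $p(t)=\int\chi k_t$. By Fubini's theorem, $p$ is absolutely continuous, and
$$\sigma p'(t)=\mathbb E[\chi\langle v,Z\rangle]+\lambda\,\mathbb E[\chi T]\quad\text{for almost every }t.$$
If $p$ equals 0 or 1 somewhere, it is constant, because $k_t>0$. Otherwise put $u=\Phi^{-1}(p)$. The two claims in Section A.3 bound the two expectations in absolute value by $\phi(u)$ and $4(1+|u|)\phi(u)$. Hence
$$|u'|=\frac{|p'|}{\phi(u)}\le\frac{1+4\lambda(1+|u|)}{\sigma}.$$

Clip $u$ to the interval $[b,a]$. In all cases the clipped function is $\kappa/\sigma$-Lipschitz, where $\kappa=1+4\lambda(1+\max(|a|,|b|))$. At $t=0$ it equals $a$ for the class $c_A$ and $b$ for every other class. For $0\le t<\sigma(a-b)/(2\kappa)=R$, it is therefore above $(a+b)/2$ for $c_A$ and below $(a+b)/2$ for the others. So $g(x_t)=c_A$. ∎

### A.2 Completeness

Fix the parameters of Theorem 2. Since $H\ge1$ and $\lambda\le1$, we have $r\ge13\sigma\epsilon^{-1/4}$. We begin with the probes.

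**Lemma 5.** *For every nonempty $A\subseteq\mathbb R^d$, there is a function $F_A$ with $(8/r^2)$-Lipschitz gradient such that*

- *$F_A=1$ and $\nabla F_A=0$ where $\operatorname{dist}(x,A)\le r/2$;*
- *$F_A=-1$ and $\nabla F_A=0$ where $\operatorname{dist}(x,A)\ge3r/2$.*

*Proof.* We use Wells's theorem with all prescribed gradients zero (Wells, 1973; Azagra et al., 2018, Theorem 3.4). It says that if a function on a subset $E$ of a Hilbert space satisfies $|F(x)-F(x')|\le\frac L4\|x-x'\|^2$, then it has an extension whose gradient is $L$-Lipschitz and vanishes on $E$. Our two sets are at least $r$ apart and the values differ by 2, so $L=8/r^2$ suffices. ∎

Next we find a variable of small entropy which, together with $Y$, nearly determines every Lipschitz function of $X$. We write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 6.** *There is a discrete random variable $J$, with $(X,J)$ independent of the noise, such that $\operatorname{Ent}(J\mid Y)\le H$ and every 1-Lipschitz function $D$ satisfies*
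$$\mathbb P\big(|D(X)-\mathbb E[D(X)\mid J,Y]|>r/4\big)\le\epsilon/64. \tag{4}$$

*Proof.* For general $\mu$, let $J_i=\lfloor\sqrt d\,X_i/\sigma\rfloor$. Then $J$ confines $X$ to a cube of diameter $\sigma\le r/4$, so the probability in (4) is zero. The integer $N_i=J_i-\lfloor\sqrt d\,Y_i/\sigma\rfloor$ has $|N_i|\le\sqrt d\,|Z_i|+1$, so $\mathbb EN_i^2\le4d$. An integer variable of variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+\frac1{12}))$ (Cover & Thomas, 2006). Therefore
$$\operatorname{Ent}(J\mid Y)\le\sum_i\operatorname{Ent}(N_i)\le\tfrac d2\log(70d).$$

For a mixture, let $J$ be the index of the component, so that $\operatorname{Ent}(J\mid Y)\le\log M$. Components of diameter at most $\sigma$ contribute nothing to (4).

A log-concave component has a log-concave density on its affine hull (Borell, 1975). Conditioning on $Y=y$ multiplies this density by $e^{-\|x-y\|^2/2\sigma^2}$. The result has the form $e^{-\Lambda}$, with $\Lambda(x)-\|x\|^2/2\sigma^2$ convex. Under such a density, a 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\sigma^2}$ (Bobkov & Ledoux, 2000). At $s=r/4$ this is at most $\epsilon/64$, since
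$$r^2/(32\sigma^2)\ge5\epsilon^{-1/2}\ge\log(128/\epsilon).\qquad∎$$

**Lemma 7.** *Let $O=(Y,W_1,\dots,W_j)$ be the current observation. Suppose that closed sets $A,B$ at distance at least $2r$ have $\operatorname{conf}(A,B)>\epsilon/4$. Let $W$ be a new reading with probe $F_A$. Then*
$$\operatorname{Ent}(J\mid O)-\operatorname{Ent}(J\mid O,W)\ge\epsilon/12.$$

*Proof.* Put $D=\operatorname{dist}(X,A)$ and $\hat D=\mathbb E[D\mid J,Y]$. Let $\mathcal G$ be the event $|D-\hat D|\le r/4$. Define $V=+1$ if $\hat D\le r/4$, $V=-1$ if $\hat D\ge7r/4$, and $V=0$ otherwise. On $\mathcal G$,
$$X\in A\ \Rightarrow\ V=+1\ \Rightarrow\ D\le r/2\ \Rightarrow\ W=1+\xi_{j+1},$$
$$X\in B\ \Rightarrow\ V=-1\ \Rightarrow\ D\ge3r/2\ \Rightarrow\ W=-1+\xi_{j+1}.$$

Let $q=\min_\pm\mathbb P(V=\pm1\mid O)$ and $\zeta=\mathbb P(\mathcal G^c\mid O)$. By (4), $\mathbb E\zeta\le\epsilon/64$. The first implication in each line gives
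$$\mathbb Eq\ge\operatorname{conf}(A,B)-\mathbb E\zeta\ge15\epsilon/64.$$

Fix a value $o$ of $O$ with $q>0$. Let $P$ be the conditional law of $W$, and let $P_\pm$ be its laws when we also condition on $V=\pm1$. The noise $\xi_{j+1}$ is independent of $(X,J,O)$. Testing on the event $\{W>0\}$ therefore gives
$$\operatorname{TV}(P_+,P_-)\ge\Phi(1)-\Phi(-1)-\zeta/q\ge\tfrac23-\zeta/q.$$
By Pinsker's inequality and the triangle inequality,
$$
\begin{aligned}
I(V;W\mid O=o)&\ge q\,[\operatorname{KL}(P_+\|P)+\operatorname{KL}(P_-\|P)]\\
&\ge q\operatorname{TV}(P_+,P_-)^2\\
&\ge q\,(\tfrac23-\zeta/q)_+^2\ \ge\ \tfrac49q-\tfrac43\zeta.
\end{aligned}
$$
The final bound holds trivially when $q=0$. Since $V$ is a function of $(J,O)$,
$$I(J;W\mid O)\ge I(V;W\mid O)\ge\frac49\cdot\frac{15\epsilon}{64}-\frac43\cdot\frac{\epsilon}{64}=\frac\epsilon{12}.\qquad∎$$

**Proof of Theorem 2.** Run ChooseProbes. The conditional entropy of $J$ starts at no more than $H$ and stays nonnegative. By Lemma 7, the loop stops with $m\le12H/\epsilon$ probes. By (3), the leakage is at most
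$$\sigma^2\cdot\frac8{r^2}\cdot\sqrt{12H/\epsilon}=\frac{8\sqrt{12}}{169}\,\lambda\le\lambda.$$

Now let $h$ be any classifier, and put $A_c=\{x:h=c\text{ on }B(x,r)\}$. These sets are closed and pairwise at least $2r$ apart. Let $q_c=\mathbb P(X\in A_c\mid\tilde X)$, and let $f$ output a class that maximizes $q_c$. The error in the definition of completeness equals $\mathbb E[\sum_cq_c-\max_cq_c]$.

Let $S$ be a uniformly random set of classes. For a fixed observation, sort the values as $q_{(1)}\ge q_{(2)}\ge\cdots$ and pair the ranks $(1,2),(3,4),\dots$. Each pair is split by $S$ with probability $1/2$. A split pair contributes at least its smaller value to both sides. Hence
$$\mathbb E_S\min\Big\{\sum_{c\in S}q_c,\ \sum_{c\notin S}q_c\Big\}\ge\frac12\sum_iq_{(2i)}\ge\frac14\Big(\sum_cq_c-\max_cq_c\Big).$$
Averaging over the observation shows that the error is at most
$$4\,\mathbb E_S\operatorname{conf}\Big(\bigcup_{c\in S}A_c,\ \bigcup_{c\notin S}A_c\Big).$$
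Each confusion is at most $\epsilon/4$, because the loop has stopped. ∎

### A.3 Deferred algebra

Let $\chi\in[0,1]$ be a random variable with mean $p=\Phi(u)\in(0,1)$.

**Claim.** *If $N$ is a standard Gaussian, then $|\mathbb E[\chi N]|\le\phi(u)$.*

*Proof.* We have $\mathbb E[\chi N]=\mathbb E[\chi(N+u)]-up\le\mathbb E(N+u)_+-up=\phi(u)$. The same holds for $-N$. ∎

**Claim.** *If $T=\xi^\top\Gamma Z$ with $\|\Gamma\|_F\le1$, then $|\mathbb E[\chi T]|\le4(1+|u|)\phi(u)$.*

*Proof.* Since $\mathbb ET=0$, we may replace $\chi$ by $1-\chi$ and assume $p\le1/2$. Let $s_i$ be the singular values of $\Gamma$. For $\tau=\pm\sqrt3/2$,
$$\mathbb Ee^{\tau T}=\prod_i(1-\tau^2s_i^2)^{-1/2}\le(1-\tau^2)^{-1/2}=2.$$
Jensen's inequality for the probability measure $\chi\,d\mathbb P/p$ gives $\exp(\tau\,\mathbb E[\chi T]/p)\le2/p$. Thus
$$|\mathbb E[\chi T]|\le\tfrac2{\sqrt3}\,p\log(2/p).$$

The bounds of Komatu (1955) on Mills' ratio imply
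$$\frac{\phi(u)}{1+|u|}\le p\le\frac{2\phi(u)}{1+|u|}.$$
The lower bound gives $\log(2/p)\le\log(2\sqrt{2\pi})+|u|+u^2/2\le1.62(1+|u|)^2$. The upper bound finishes the proof, since $\frac2{\sqrt3}\cdot2\cdot1.62<4$. ∎

## B. Proofs of Theorems 3 and 4

We first show that a scheme with a large certified radius often reveals little about a random vertex of the cube.

Let $(K_u)_{u\in\{\pm1\}^k}$ be probability measures with average $\bar K$. Put $\pi_z(u)=\frac{dK_u}{d\bar K}(z)$. For uniform $U$, we have $\mathbb E\,\pi_z(U)=1$ for almost every $z$. Call a pair $(u,u')$ *linked* if $K_u(E)\ge1-\beta$ implies $K_{u'}(E)\ge1/2$ for every event $E$.

**Lemma 8.** *Let $\theta>0$, and suppose $t=\theta^{-1}\log(100/\beta)\le k/2$. Obtain $U'$ from $U$ by flipping each coordinate independently with probability $t/k$. Suppose that $(U,U')$ is linked with probability at least $0.49$. Then the truncation $\pi^*_z=\pi_z\mathbf 1[\pi_z\le e^{\theta k}]$ satisfies*
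$$\int\mathbb E[\pi_z(U)-\pi_z^*(U)]\,d\bar K(z)\le0.77. \tag{5}$$

*Proof.* Draw $z\sim K_{U'}$. Since $U'$ is uniform, the left side of (5) equals $\mathbb P(\pi_z(U')>e^{\theta k})$.

Let $E=\{z:\pi_z(U)\ge\beta\pi_z(U')\}$. Then $K_U(E^c)\le\beta K_{U'}(E^c)\le\beta$. Linked pairs therefore have $K_{U'}(E)\ge1/2$, and so $\mathbb P(z\notin E)\le0.755$.

Let $S_z=\{u:\pi_z(u)>\beta e^{\theta k}\}$ and $a_z=\sqrt{\pi_z}\,\mathbf 1_{S_z}$. If $z\in E$ and $\pi_z(U')>e^{\theta k}$, then both $U$ and $U'$ lie in $S_z$, and $\pi_z(U')\le\beta^{-1/2}a_z(U)a_z(U')$. Thus
$$\mathbb P\big(z\in E,\ \pi_z(U')>e^{\theta k}\big)\le\beta^{-1/2}\int\mathbb E[a_z(U)a_z(U')]\,d\bar K(z).$$

Hypercontractivity (O'Donnell, 2014) states that $\mathbb E[a(U)a(U')]\le\|a\|_{2-2t/k}^2$ for every real function $a$, with norms taken under the uniform measure. Also $\|a_z\|_2\le1$, and $\mathbb P(U\in S_z)\le e^{-\theta k}/\beta$ by Markov's inequality. Hölder's inequality gives
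$$\|a_z\|_{2-2t/k}^2\le\mathbb P(U\in S_z)^{t/(k-t)}\le\mathbb P(U\in S_z)^{t/k}\le\beta^{-1/2}e^{-\theta t}.$$
The probability above is therefore at most $e^{-\theta t}/\beta=0.01$, and (5) follows. ∎

The logarithm in Theorem 3 comes from fitting a cube of dimension about $d\log d$ into $\mathbb R^d$. Write $|s|$ for the number of nonzero entries of $s$.

**Lemma 9.** *Let $d$ be large, and let $k$ be the largest odd integer at most $\frac1{10}d\log d$. There is a $d\times k$ matrix $G$ with $\|G\|_F^2\le2k$ and*
$$\|Gs\|^2\ge\tfrac1{10}\min(|s|,\sqrt k)\qquad\text{for all }s\in\{0,\pm1\}^k.$$

*Proof.* Take independent $\mathcal N(0,1/d)$ entries. The Frobenius bound holds with probability at least $1/2$. For $s\ne0$ and $0<\alpha<1$, the chi-square lower tail gives $\mathbb P(\|Gs\|^2\le\alpha|s|)\le(e\alpha)^{d/2}$.

There are at most $(2k+1)^{k^{3/4}}=e^{o(d)}$ vectors with $|s|\le k^{3/4}$. Each fails with probability at most $(e/10)^{d/2}$.

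There are at most $3^k\le d^{0.11d}$ other vectors. Taking $\alpha=k^{-1/4}/10$ shows that each fails with probability at most $k^{-d/8}\le d^{-d/8}$. The total failure probability tends to zero. ∎

**Proof of Theorem 3.** Let $\mu$ be uniform on the $2^k$ distinct points $x_u=Gu/2$, with $G$ from Lemma 9.

*The classifiers.* For $w\in\{\pm1\}^k$, put $\ell_w(u)=\operatorname{sign}\langle w,u\rangle$ and
$$A_\pm=\{x_u:\pm\langle w,u\rangle\ge\sqrt k/100\}.$$
For large $k$, the central limit theorem gives $\mu(A_+\cup A_-)\ge0.99$. Vertices from opposite sets differ in at least $\sqrt k/100$ coordinates, so their images have squared distance at least $\sqrt k/1000$. The classifier that chooses the nearer of the two sets is therefore $r$-robust on both, with $r=k^{1/4}/64$.

Suppose that $K$ is $(r,0.05)$-complete. For each $w$, some base classifier then predicts $\ell_w(U)$ with error at most $0.06$, and so with correlation at least $0.88$. Writing $K_u=K_{x_u}$, we obtain
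$$\int\big|\mathbb E[\pi_z(U)\ell_w(U)]\big|\,d\bar K(z)\ge0.88\qquad\text{for every }w. \tag{6}$$

*Truncated observations predict little.* Let $w$ be uniform. If $k\to\infty$ and $\langle u,u'\rangle/k\to0$, then $(\langle w,u\rangle,\langle w,u'\rangle)/\sqrt k$ converges in law to a standard Gaussian pair. Hence there is a universal $\gamma>0$ such that, for large $k$,
$$|\langle u,u'\rangle|\le\gamma k\quad\Longrightarrow\quad|\mathbb E_w[\ell_w(u)\ell_w(u')]|\le0.005.$$
By Hoeffding's inequality, two independent uniform vertices violate the premise with probability at most $2e^{-\gamma^2k/2}$. Set $\theta=\gamma^2/8$. Expanding the square, and using $\mathbb E\pi_z^*\le1$ and $\pi_z^*\le e^{\theta k}$, gives
$$\mathbb E_w\big(\mathbb E_U[\pi^*_z(U)\ell_w(U)]\big)^2\le0.005+2e^{2\theta k-\gamma^2k/2}\le0.01. \tag{7}$$

*The contradiction.* Let $t$ and $U'$ be as in Lemma 8. Choose $c_0$ small enough that $t\le k/2$ and $c_0(d\log d)^{1/4}\le r$. Choose $C_0$ large enough that $\rho^2\ge200t$. The coordinates of $(U-U')/2$ are independent and centered, with variance $t/k$. Therefore
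$$\mathbb E\|x_U-x_{U'}\|^2=\tfrac tk\|G\|_F^2\le2t,$$
and $\|x_U-x_{U'}\|<\rho$ with probability at least $0.99$.

If $K$ certifies radius $\rho$ on half of the mass, then $(U,U')$ is linked with probability at least $0.49$. By (5) and (7), the left side of (6) averages to at most $0.77+0.1<0.88$. So $K$ is not $(r,0.05)$-complete, and hence is not complete at any smaller radius. ∎

**Proof of Theorem 4.** Take $k=d$, $x_u=u/2$ and $\theta=1/32$. Adjust the constants so that $t\le d/2$ and $\rho^2\ge200t$. As above, (5) holds.

By the Gilbert–Varshamov bound (Varshamov, 1957), for large $d$ there is a subgroup of $\{\pm1\}^d$ with minimum Hamming distance at least $d/4$ and size at least $e^{d/8}$. Let $\ell$ label the vertices by independent random signs. For every coset $S$,
$$\mathbb E_\ell\big|\mathbb E_{U\in S}[\pi_z^*(U)\ell(U)]\big|\le e^{\theta d}/\sqrt{|S|}\le e^{-d/32}.$$
Together with (5), this gives a labeling $\ell$ for which, on average over the cosets,
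$$\mathbb E_S\int\big|\mathbb E_{U\in S}[\pi_z(U)\ell(U)]\big|\,d\bar K(z)\le0.87. \tag{8}$$

On some coset, every base classifier therefore has error at least $0.065$. The points of that coset are at least $\sqrt d/2$ apart, so the nearest-neighbor classifier with labels $\ell$ is $(\sqrt d/4)$-robust at each of them. The uniform distribution on these points proves the first statement.

For the second, translate each coset by a vector $v_S$, so that different cosets end up at least $\sqrt d$ apart. Let $\mu$ be uniform on the union. This distribution does not depend on $K$, and every labeling of its support is realized robustly by nearest neighbors. If $K$ is additive, a base classifier $f$ for $\mu$ gives a base classifier $z\mapsto f(z+v_S)$ for each original coset. By (8), its error on the labeling $\ell$ is at least $0.065$. ∎

## C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By Schoenberg (1938), there is a map $\Psi$ from $\mathbb R^d$ into a Hilbert space with $\|\Psi(x)-\Psi(x')\|=\|x-x'\|_p^{p/2}$. Compose it with the orthogonal projection onto the finite-dimensional span of $\Psi(\operatorname{supp}\mu)$. The equality still holds on the support, and it becomes an upper bound elsewhere.

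Apply Theorems 1 and 2 to the image of $\mu$, with $H=1+d\log256$. For any $r'>0$, this gives an $(r',0.05)$-complete scheme that certifies a radius $\rho'=\Omega(r'/d^{1/4})$. Run that scheme on $\Psi(x)$. It certifies the $\ell_p$ radius $(\rho')^{2/p}$.

Given $r$, choose $r'=\frac12(2r)^{p/2}$. Support points at which $h$ is $r$-robust in $\ell_p$, with different labels, have images at least $2r'$ apart. The nearest-neighbor classifier on these images is $r'$-robust at them. The composed scheme is thus $(r,0.05)$-complete, and its loss is $\frac12(2r'/\rho')^{2/p}=O(d^{1/(2p)})$.

For the lower bounds, repeat Appendix B with $\beta=1/4$. In the proof of Theorem 3, let $k$ be the largest odd integer at most $d$, and let $G$ be the coordinate inclusion. Now $\|x_u-x_{u'}\|_p^p$ is the Hamming distance, so the constant radius $(200t)^{1/p}$ suffices for Lemma 8. The sets $A_\pm$ are at least $(\sqrt k/100)^{1/p}$ apart. In the proof of Theorem 4, the points of a coset are at least $(d/4)^{1/p}$ apart. Nothing else changes. ∎

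**Proof of Proposition 2.** Let $f$ be the base classifier that completeness provides for $h$. By Markov's inequality, the inputs at which $h$ is $r$-robust and $\mathbb P(f(\tilde x)\ne h(x))>1/4$ have mass at most $4\epsilon$. This proves part 1.

The same $f$ has error under noise at most the robust error of $h$ plus $\epsilon$. So the Bayes classifier $f^*$ for the noisy problem has error at most $\mathrm{OPT}+\epsilon$. By Markov's inequality again, a base classifier fails with probability at most four times its error under noise. This proves part 2.

For part 3, let $(X',c')$ be a conditionally independent copy of $(X,c)$ given $\tilde X$. Then $(X',c',\tilde X)$ has the same law as $(X,c,\tilde X)$, and
$$\mathbb P(h_0(X')\ne c)\le\mathbb P(h_0(X')\ne c')+\mathbb P(c'\ne f^*(\tilde X))+\mathbb P(f^*(\tilde X)\ne c)\le\eta+2(\mathrm{OPT}+\epsilon).$$
Multiplying by four completes the proof. ∎
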